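# Optimal Gradient Matching Leaves the Principal Subspace Beyond $r^2$ Distilled Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient matching builds a small synthetic dataset whose gradients imitate those of the real data. For two-layer ReLU networks and a multi-index task of intrinsic dimension $r$, Kinoshita, Nishikawa and Toyoizumi (2026) proved that one unnormalized matching step sends every synthetic point to the principal subspace of the task. We ask where $M$ synthetic points lie when the gradients are matched as well as possible in squared distance. The answer changes at $M\asymp r^2$. Well below this size, optimal sets concentrate on the principal subspace, and we find the optimal loss with its leading constant. Above it, every optimal set leaves the subspace, and a constant fraction of its points become orthogonal to it as $M$ grows. We also determine the optimal loss up to constants, jointly in $r$ and $M$. For a fixed task it is $\Theta(\log^3M/M)$, whereas sets inside the subspace have a loss bounded away from zero.

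## 1 Introduction

### 1.1 Background

Dataset distillation (DD) replaces a training set by a few optimized examples (Wang et al., 2018). A standard method is *gradient matching* (GM), which makes the gradient on the synthetic set close to the gradient on the real set over random initializations (Zhao et al., 2021).

Kinoshita et al. (2026) analyzed GM for a target that depends on an $r$-dimensional *principal subspace* $S^\ast\subset\mathbb R^d$. They showed that one update projects the synthetic points onto $S^\ast$, up to lower order terms, and that $\tilde\Theta(r^2)$ such points retrain the first layer. Their update increases the inner product of the two gradients and ignores the norm of the synthetic one. Their result therefore does not say how well gradients can be matched, or what a well-matched set looks like.

One might expect better matching to align the points further with $S^\ast$, since the real gradient lies there. We prove that this expectation fails once $M$ exceeds a constant multiple of $r^2$, the scale at which their guarantee begins.

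### 1.2 Contributions

- For $r\ll M\ll r^2$, we compute the optimal loss with its leading constant and show that optimal sets concentrate on $S^\ast$.
- For $M\gtrsim r^2$, we show that every optimal set leaves $S^\ast$.
- We prove matching upper and lower bounds on the optimal loss for all $M\gtrsim r$, with arbitrary inputs and labels.
- We show that negative labels nearly square the attainable relative loss, and that normalizing each neuron's gradient removes the loss floor inside $S^\ast$.

**Table 1.** Comparison for well-conditioned tasks. The factor $\ell$ is defined in (3). It is bounded when $M=\mathrm{poly}(r)$ and is of order $\log M$ for fixed $r$. The last row assumes a positive semidefinite average Hessian.

| Distilled set | Relative matching loss | Position of the points |
|---|---|---|
| One step (Kinoshita et al., 2026) | not analyzed | near $S^\ast$ |
| Any set inside $S^\ast$ | at least $1/(2r+1)$ | in $S^\ast$ |
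| **Optimal, $r\lesssim M\ll r^2$** | $\Theta(r/M)$ | almost all near $S^\ast$ |
| **Optimal, $M\gtrsim r^2$** | $\Theta(r\ell^3/M)$ | a constant fraction away from $S^\ast$ |
| **Optimal with labels $\ge0$, $M\gtrsim r^2$** | $\Theta(M^{-1/2})$ | weighted alignment $\Theta((r^2/M)^{1/4})$ |

### 1.3 Related Works

Several matching distances are used in practice. Zhao et al. (2021) take a cosine for each neuron, and Jiang et al. (2023) compare and combine it with Euclidean distances. Trajectory matching (Cazenavette et al., 2022) uses a normalized squared distance between parameters, which for one step is a squared distance between gradients.

Most theory of DD counts the points needed to reproduce a linear or kernel regression solution (Izzo and Zou, 2023; Maalouf et al., 2023; Chen et al., 2024). Mahowald et al. (2026) identify the best subspace of parameter gradients after dropping the requirement that it come from actual inputs. The closest work is Kinoshita et al. (2026), whose setting we adopt and which builds on Damian et al. (2022). We know of no earlier description of the minimizers of GM in this setting.

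Our objective is a quadrature error for a kernel of arc-cosine type (Cho and Saul, 2009). The constructions use harmonic frames and Maurey's sampling argument (see Barron, 1993). The lower bounds build on the Schur product inequality of Vybíral (2020), refined by Khare (2021) and applied to quadrature by Hinrichs et al. (2021) and Krieg and Vybíral (2023). We combine that method with an inequality of Fiedler (1961), so that the bound depends on the positions of the points as well as their number.

**Organization.** Sections 2 and 3 define the problem, Section 4 states the results, and Section 5 gives an example. Section 6 discusses their scope. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert norms, $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_\ast$ for the nuclear norm, and $\circ$ for the entrywise product. Positive constants $c,C$ are absolute and may change between lines. Subscripts, as in $C_\kappa$ or $\asymp_\kappa$, indicate their only dependence. We fix $c_\ast:=\pi/2-1$.

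## 2 Preliminaries

Let $\mathcal D^{Tr}=\{(x_n,y_n)\}_{n=1}^N$ be the training set and $\mathcal D^S=\{(\tilde x_m,\tilde y_m)\}_{m=1}^M$ the distilled set. For a model with parameters $\theta$, first layer $W$ and loss $\mathcal L$, the two sets induce the *teacher* and *student* gradients.

**Definition 2.1.** The *matching objective* is
$$\mathbb E_\theta\big\|\nabla_W\mathcal L(\theta,\mathcal D^S)-\nabla_W\mathcal L(\theta,\mathcal D^{Tr})\big\|^2,\tag{1}$$
where $\theta$ is a random initialization. It is minimized over all $\tilde x_m\in\mathbb R^d$ and $\tilde y_m\in\mathbb R$.

Kinoshita et al. (2026) take one step on the cross term of (1).

**Remark 2.2.** Optimizing a common scale of the labels turns (1) into a constant times $1-\cos^2$, where the cosine is taken in $L^2(\theta)$. For the network below, this is the infinite-width cosine of the whole layer. Minimizing (1) is thus equivalent to maximizing that cosine. The neuron-wise cosine is treated in Proposition 4.7.

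## 3 Problem Setting and Assumptions

### 3.1 Task Setup

**Assumption 3.1.** The samples are i.i.d., with $x_n\sim N(0,I_d)$ and $y_n=f^\ast(x_n)+\epsilon_n$ for independent noise $\epsilon_n$ uniform on $\{\pm\zeta\}$. The target is a polynomial of degree $p$ with $\mathbb E f^\ast(x)^2=1$. It depends only on $\Pi^\ast x$, where $\Pi^\ast$ is the orthogonal projection onto an $r$-dimensional subspace $S^\ast$.

**Assumption 3.2.** The matrix $H:=\mathbb E\nabla^2f^\ast(x)$ has rank $r$. Its largest and smallest nonzero singular values are $\lambda_{\max}$ and $\lambda_{\min}$, and $\kappa:=\lambda_{\max}/\lambda_{\min}$. We allow $H$ to be indefinite.

As in Kinoshita et al. (2026), the teacher uses the preprocessed labels $\hat y_n=y_n-\hat\alpha-\langle\hat\gamma,x_n\rangle$, where $\hat\alpha=\frac1N\sum_ny_n$ and $\hat\gamma=\frac1N\sum_ny_nx_n$.

### 3.2 Trained Model

The model is $f_\theta(x)=\sum_{i=1}^La_i\sigma(\langle w_i,x\rangle+b_i)$, with $\sigma$ the ReLU. The loss is half the mean squared error.

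**Assumption 3.3.** Biases start at zero. Neurons come in independent pairs $(a,w),(-a,w)$, with $a$ uniform on $\{\pm1\}$ and $w\sim N(0,I_d/d)$. In particular, $f_\theta=0$ at initialization.

### 3.3 Matching Loss

Put $z_m=\tilde x_m/\|\tilde x_m\|$ and $v_m=\sqrt d\,\tilde y_m\|\tilde x_m\|/M$. A zero input receives an arbitrary direction. A distilled set is then a list of unit vectors $z_m$ with real weights $v_m$. For $\omega\sim N(0,I_d)$, define
$$g^S(\omega)=\sqrt{2\pi}\sum_mv_mz_m\sigma'(\langle\omega,z_m\rangle),\qquad g^{Tr}(\omega)=\frac{\sqrt{2\pi d}}N\sum_n\hat y_nx_n\sigma'(\langle\omega,x_n\rangle).$$
Since $f_\theta=0$ and $a_i^2=1$, objective (1) equals $\frac L{2\pi d}\hat{\mathcal E}$, where
$$\hat{\mathcal E}:=\mathbb E_\omega\|g^S(\omega)-g^{Tr}(\omega)\|^2.$$
Its counterpart for large $d$ and $N$ is
$$\mathcal E:=\mathbb E_\omega\|g^S(\omega)-H\omega\|^2.\tag{2}$$
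We call $\mathcal E/\|H\|^2$ the *relative loss*.

**Definition 3.4.** Let $\mathcal E_M^\ast$ be the infimum of $\mathcal E$ over sets of size $M$. A set is *near-optimal* if
$$\mathcal E\le\mathcal E_M^\ast+\min\{\mathcal E_M^\ast,\lambda_{\max}^2\}.$$
The *alignment* of a point is $q_m:=\|\Pi^\ast z_m\|^2\in[0,1]$, and $\bar q:=\frac1M\sum_mq_m$.

**Assumption 3.5.** The sizes satisfy $M\ge3\kappa r$ and $d\ge r+M$.

## 4 Main Result

The assumptions of Section 3 hold throughout. The first theorem transfers statements about near-optimal sets to minimizers of (1).

**Theorem 4.1 (Reduction).** Let $N\ge d$. With probability at least $0.99$, every distilled set satisfies
$$\big|\hat{\mathcal E}^{1/2}-\mathcal E^{1/2}\big|\le\Delta:=C_p\Big(\frac r{\sqrt d}+\frac{(1+\zeta)d}{\sqrt N}\Big).$$
On this event, if $\Delta\le\lambda_{\min}/(12\sqrt M)$, every set of size $M$ that minimizes $\hat{\mathcal E}^{1/2}$ up to an additive $\Delta$ is near-optimal.

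The condition holds when $d\ge C_pr^2M/\lambda_{\min}^2$ and $N\ge C_p(1+\zeta)^2d^2M/\lambda_{\min}^2$. The proof is in Appendix B.

### 4.1 Optimal Matching Loss

**Theorem 4.2 (Small Sets).** Every set of size $M$ satisfies
$$\mathcal E\ge\frac{c_\ast\|H\|_\ast^2}{M+c_\ast r}+c\,(1-\bar q)\frac{\|H\|_\ast^2}M .$$
Some set of size $M$ inside $S^\ast$ satisfies
$$\mathcal E\le\frac{c_\ast\|H\|_\ast^2}{M+c_\ast r}+C\lambda_{\max}^2.$$

This determines $\mathcal E_M^\ast$ within a factor $1+O(\kappa^2M/r^2)$. For larger sets, define
$$\ell:=\max\{j\in\mathbb N:\ (2+r/j)^j\le M\}.\tag{3}$$
If $M=r^\gamma$ with fixed $\gamma>1$ and $r$ is large, then $\ell=\lfloor\gamma\rfloor$. If $r$ is fixed, then $\ell\sim\log_2M$.

**Theorem 4.3 (All Sizes).**
$$c\,\|H\|_\ast^2\,\frac{\ell^3}M\ \le\ \mathcal E_M^\ast\ \le\ C\,r^2\lambda_{\max}^2\,\frac{\ell^3}M .$$

The two sides agree within a factor $C\kappa^2$. The lower bounds are proved in Appendix C and the upper bounds in Appendix D.

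### 4.2 Position of the Distilled Points

**Theorem 4.4 (Transition at $r^2$).** Every near-optimal set has the following properties.

- **(a)** Its mean alignment satisfies $1-\bar q\le C_\kappa M/r^2$.
- **(b)** If $M\ge C_\kappa r^2$, then $1-\bar q\ge c_\kappa$.
- **(c)** At least $c_\kappa M$ of its points satisfy $q_m\le C_\kappa/\ell^2$.
- **(d)** Its points span at least $c_\kappa M/(r\ell^3)$ dimensions.

Thus, even for a single-index task, an optimal set spans $\Omega(M/\log^3M)$ dimensions. The cause is the following floor.

**Lemma 4.5.** A set whose points span $n$ dimensions has $\mathcal E\ge\|H\|^2/(2n+1)$, whatever its size.

With labels of one sign, almost all of the weight leaves the subspace as $M/r^2$ grows.

**Theorem 4.6 (Nonnegative Labels).** Suppose $H\succeq0$ and $M\ge C_\kappa r^2$. Let $\mathcal E_M^+$ be the infimum of $\mathcal E$ over sets of size $M$ with nonnegative labels. Then $\mathcal E_M^+\asymp_\kappa\|H\|^2/\sqrt M$. Every such set with $\mathcal E\le2\mathcal E_M^+$ satisfies
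$$\frac{\sum_mv_mq_m}{\sum_mv_m}\asymp_\kappa\Big(\frac{r^2}M\Big)^{1/4}.$$

The floor disappears if only the direction of each neuron's gradient is matched.

**Proposition 4.7 (Neuron-Wise Cosine).** There is a sequence of finite sets inside $S^\ast$ along which $\mathbb E_\omega\cos\angle(g^S(\omega),H\omega)\to1$.

The results of this subsection are proved in Appendix E.

### 4.3 Proof Sketch

**(i) Origin of the transition.** The student gradient depends on $\omega$ only through an activation pattern. Points in $S^\ast$ therefore detect the direction of $\Pi^\ast\omega$ but not its length, which costs a relative loss of order $1/r$. Having only $M$ points costs at least order $r/M$. These two costs cross at $M\asymp r^2$.

**(ii) Construction.** A component outside $S^\ast$ adds independent Gaussian noise to a pre-activation. The activation probability then depends on the length of $\Pi^\ast\omega$. We combine $\ell+1$ noise levels with extrapolation weights to make this dependence almost linear. Pairing each point with its normalized projection outside $S^\ast$, with the opposite label, reduces the sampling error to order $\ell^3/M$.

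**(iii) Lower bounds.** The loss is a weighted sum of squared norms of moment tensors. Each even moment is a matrix of rank at most $M$, whatever the signs of the labels. We test these matrices against bounded operators built from Chebyshev polynomials. A refinement replaces $M$ by $\sum_m(1+\ell^2q_m)^{-1}$, which locates the points.

## 5 Synthetic Example

The effect is visible in closed form at small sizes. Let $H$ be a positive multiple of $\beta\beta^\top$, with $\|\beta\|=1$. Take $n$ unit vectors with common pairwise inner product $t$ and with sum parallel to $\beta$. Use them and their negatives, all with the same optimized weight. Each of these $M=2n$ points has alignment $q=t+(1-t)/n$, and Lemma A.1 gives
$$\frac{\mathcal E}{\|H\|^2}=1-\frac{nq^2}{\pi/2+(n-1)\,t\arcsin t}.$$

| $M$ | $t$ | Alignment | Relative loss |
|---|---|---|---|
| 2 | – | 1 | 0.363 |
| 4 | $1/\sqrt2$ | 0.854 | 0.315 |
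| 20 | $1/\sqrt2$ | 0.736 | 0.174 |
| 100 | $1/2$ | 0.510 | 0.097 |

By the proof of Lemma 4.5, no set on the line $S^\ast$ improves on the first row, whose value is $1-2/\pi$. Four tilted points already do better.

## 6 Discussion and Conclusion

Optimal sets still encode the principal subspace, but above $r^2$ points they do so collectively. Lemma A.1 gives $\|\sum_mv_mz_mz_m^\top-H\|^2\le\mathcal E$. The label-weighted second moment therefore converges to $H$, even as many individual points become orthogonal to $S^\ast$. Components of distilled inputs that are irrelevant to the task can thus be needed to reproduce gradient magnitudes.

**Comparison with Prior Works.** Our results are consistent with Kinoshita et al. (2026), who study a different output. Their conclusion that distilled points align with $S^\ast$ extends to minimizers of (1) when $r\lesssim M\ll r^2$, and fails for them when $M\ge C_\kappa r^2$.

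**Limitations.** We study global optima of an objective averaged over initializations, for the first layer and with zero initial biases. We do not analyze the dynamics that find these optima, and we do not claim that a smaller matching loss gives a smaller test error. For signed labels, it remains open whether exact minimizers satisfy $\bar q\to0$.

## A Further Notations and Tensor Computation

Let $\Pi^\perp=I-\Pi^\ast$ and $U=\operatorname{sgn}(H)$, so that $U^2=\Pi^\ast$ and $\langle U,H\rangle=\|H\|_\ast$. Put $q(z)=\|\Pi^\ast z\|^2$ and $\mu_k=\sum_mv_mz_m^{\otimes k}$. Write
$$t\arcsin t=\sum_{k\ge1}\alpha_kt^{2k},\qquad\alpha_k=\frac{\binom{2k-2}{k-1}}{4^{k-1}(2k-1)}\ge\frac1{4k^{3/2}}.$$
Here $\alpha_1=1$, $\alpha_2=1/6$ and $\sum_{k\ge2}\alpha_k=c_\ast$. For $\|z\|\le1$, define
$$\Gamma(z)=\big(\sqrt{\pi/2}\,z,\ \sqrt{\alpha_1}\,z^{\otimes2},\ \sqrt{\alpha_2}\,z^{\otimes4},\dots\big),\qquad\mathbf H=(0,H,0,\dots).$$

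**Lemma A.1.**
$$\mathcal E=\Big\|\sum_mv_m\Gamma(z_m)-\mathbf H\Big\|^2=\frac\pi2\|\mu_1\|^2+\|\mu_2-H\|^2+\sum_{k\ge2}\alpha_k\|\mu_{2k}\|^2.$$

*Proof.* For unit vectors with $t=\langle z,z'\rangle$, the Gaussian orthant probability gives
$$2\pi t\,\mathbb E[\sigma'(\langle\omega,z\rangle)\sigma'(\langle\omega,z'\rangle)]=t(\pi/2+\arcsin t)=\langle\Gamma(z),\Gamma(z')\rangle.$$
Also, $\sqrt{2\pi}\,\mathbb E[\omega\sigma'(\langle\omega,z\rangle)]=z$ and $\mathbb E\|H\omega\|^2=\|H\|^2$. Expand the square in (2). ∎

Let $\xi$ be uniform on the unit sphere of $S^\ast$, and define
$$T_i=\operatorname{Sym}\big(U\otimes(\Pi^\ast)^{\otimes(i-1)}\big),\qquad D_i=\prod_{l=0}^{i-1}\frac{r+2l}{1+2l}.$$
Then $\langle T_i,z^{\otimes2i}\rangle=(z^\top Uz)\,q(z)^{i-1}$. The sequence $D_i$ is nondecreasing, and $r^2/3\le D_2\le r^2$.

**Lemma A.2.** We have $\|\mathbb E\xi^{\otimes2i}\|^2=1/D_i$ and $\|T_i\|^2\le D_i$. Moreover,
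$$\Big(1+\frac{r-1}{2i}\Big)^i\le D_i\le\binom{r+i}i\le\big(e(1+r/i)\big)^i.$$

*Proof.* The spherical moments are $\mathbb E\langle\xi,z\rangle^{2i}=q(z)^i/D_i$. Hence $\mathbb E\xi^{\otimes2i}=S_i/D_i$, where $S_i=\operatorname{Sym}((\Pi^\ast)^{\otimes i})$. Pairing with $S_i$ gives $\|S_i\|^2=D_i$. In an eigenbasis of $U$, each entry of $T_i$ is bounded in absolute value by the corresponding entry of $S_i$. Finally, the $l$-th factor of $D_i$ lies between $1+\frac{r-1}{2i}$ and $1+\frac r{l+1}$. ∎

The function $h(t)=t\log(2+r/t)$ is increasing, and $h(\ell)\le\log M<h(\ell+1)$. In particular, $M\ge2^\ell$. For $\Lambda\ge1$, the inequality $2+\Lambda r/t\le\Lambda(2+r/t)$ gives
$$h(t/\Lambda)\le\frac{1+\log_2\Lambda}\Lambda\,h(t).\tag{4}$$

## B Proof of Main Theorems: Reduction

*Proof of Theorem 4.1.* By the triangle inequality, the first claim follows from $\|g^{Tr}-H\omega\|_{L^2(\omega)}\le\Delta$.

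**Population gradient.** Let $f_2$ be $f^\ast$ minus its Hermite components of degrees $0$ and $1$. The tensors $F_k=\mathbb E\nabla^kf^\ast$ are supported on $S^\ast$ and satisfy $\|F_k\|^2\le k!$ by Parseval's identity. For a unit vector $w$, Stein's lemma gives the expansion of Damian et al. (2022, proof of Lemma 13):
$$\mathbb E[f_2(x)x\sigma'(\langle w,x\rangle)]=\sum_{k=1}^{p-1}\frac{\sigma_{k+1}}{k!}F_{k+1}(w^{\otimes k})+w\sum_{k=2}^p\frac{\sigma_{k+2}}{k!}F_k(w^{\otimes k}).$$
Here $\sigma_k$ are the Hermite coefficients of the ReLU, with $\sigma_2=(2\pi)^{-1/2}$. The first term is $Hw/\sqrt{2\pi}$. The others have total norm at most $C_p\|\Pi^\ast w\|^2$.

For $w=\omega/\|\omega\|$, we have $\mathbb E\|\Pi^\ast w\|^4\le3r^2/d^2$ and
$$\mathbb E\|\sqrt d\,Hw-H\omega\|^2=\mathbb E(\|\omega\|-\sqrt d)^2\,\frac{\|H\|^2}d\le\frac4d .$$
After multiplication by $\sqrt{2\pi d}$, the population gradient is therefore within $C_pr/\sqrt d$ of $H\omega$ in $L^2(\omega)$.

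**Sampling error.** Put $\bar x_n=(1,x_n)$. Then $\hat y_n=f_2(x_n)+\epsilon_n+\langle e,\bar x_n\rangle$, where $e=\mathbb E[y\bar x]-\frac1N\sum_ny_n\bar x_n$.

For fixed $\omega$, the average of $(f_2(x_n)+\epsilon_n)x_n\sigma'(\langle\omega,x_n\rangle)$ has total variance at most $C_p(1+\zeta)^2d/N$, by Cauchy–Schwarz and Gaussian hypercontractivity. The same bound holds for $\mathbb E\|e\|^2$. For every $\omega$, Cauchy–Schwarz gives
$$\Big\|\frac1N\sum_n\langle e,\bar x_n\rangle x_n\sigma'(\langle\omega,x_n\rangle)\Big\|\le\|e\|\,\Big\|\frac1N\sum_n\bar x_n\bar x_n^\top\Big\|_{\rm op}.$$
Since $N\ge d$, the last norm is at most $C$ with probability $0.999$. Integrating over $\omega$, applying Markov's inequality and multiplying by $\sqrt{2\pi d}$ proves the first claim.

**Near-optimality.** An approximate minimizer as in the statement has $\mathcal E^{1/2}\le(\mathcal E_M^\ast)^{1/2}+3\Delta$. The lower bound of Theorem 4.2 and the choice $v=0$ give
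$$0.47\,\lambda_{\min}^2/M\le\mathcal E_M^\ast\le r\lambda_{\max}^2.$$
The left inequality yields $3\Delta\le0.37(\mathcal E_M^\ast)^{1/2}$, so $\mathcal E\le2\mathcal E_M^\ast$. The right one yields $\mathcal E-\mathcal E_M^\ast\le6\Delta\sqrt r\,\lambda_{\max}+9\Delta^2\le\lambda_{\max}^2$. ∎

## C Proof of Main Theorems: Lower Bounds

### C.1 A Localized Schur Product Bound

For $O=I$ and $B=0$, the next lemma is the inequality of Vybíral (2020). The last step of its proof is Fiedler's inequality.

**Lemma C.1.** Let $\Phi_1,\dots,\Phi_M$ be linearly independent vectors of a real Hilbert space, with Gram matrix $G$. Let $O$ be a bounded symmetric operator, and let $G_O$ be the Gram matrix of the $O\Phi_m$. If $G_O\preceq G-B\circ G$ for a matrix $B\succeq0$, then
$$\Big(\sum_mv_m\langle\Phi_m,O\Phi_m\rangle\Big)^2\le(M-\operatorname{tr}B)\;v^\top(G\circ G)v.$$

*Proof.* Let $T=\sum_mv_m\Phi_m\otimes\Phi_m$, and let $P$ project onto the span of the $\Phi_m$. The left side is $\operatorname{tr}(OPT)^2\le\|OP\|^2\|T\|^2$. We have $\|T\|^2=v^\top(G\circ G)v$ and
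$$\|OP\|^2=\operatorname{tr}(G^{-1}G_O)\le M-\operatorname{tr}(G^{-1}(B\circ G)).$$
Write $B=\sum_ib_ib_i^\top$ and $X_i=G^{-1/2}\operatorname{diag}(b_i)G^{1/2}$. Then
$$\operatorname{tr}(G^{-1}(B\circ G))=\sum_i\|X_i\|^2\ge\sum_i\operatorname{tr}(X_i^2)=\operatorname{tr}B.\qquad∎$$

**Corollary C.2.** Every distilled set satisfies the following.

**(i)** Let $s\in(0,1)$, and let $\Pi$ be an orthogonal projection of $\mathbb R^d$. If $O_1$ is symmetric on $(\mathbb R^d)^{\otimes2}$ and $O_1^2\preceq(I-\Pi)\otimes I$, then
$$\Big(\sum_mv_m\langle z_m^{\otimes2},O_1z_m^{\otimes2}\rangle\Big)^2\le\Big(M-s\sum_m\|\Pi z_m\|^2\Big)\sum_{k\ge2}(k-1)(1-s)^2s^{k-2}\|\mu_{2k}\|^2.$$

**(ii)** Let $K\ge2$. If $O_1$ is symmetric on $(\mathbb R^d)^{\otimes K}$ and $\|O_1\|_{\rm op}\le1$, then
$$\Big(\sum_mv_m\frac{\langle z_m^{\otimes K},O_1z_m^{\otimes K}\rangle}{1+Kq_m}\Big)^2\le C\sqrt K\,\mathcal E\sum_m\frac1{1+Kq_m}.$$

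*Proof.* By continuity, assume that no two points are collinear. Operations on $M\times M$ matrices are entrywise in this proof. Define the positive semidefinite matrices
$$t_{mn}=\langle z_m,z_n\rangle,\qquad\tau=t^2,\qquad(\tau_\Pi)_{mn}=\langle z_m,\Pi z_n\rangle\,t_{mn}.$$
The vectors $\Psi_m=\sqrt{1-s}\bigoplus_{i\ge0}s^{i/2}(z_m\otimes z_m)^{\otimes i}$ have Gram matrix $(1-s)/(1-s\tau)$. Both matrices $G$ below are invertible, because they are positive combinations of arbitrarily high powers of $t$, and these powers tend to the identity.

(i) Take $\Phi_m=z_m^{\otimes2}\otimes\Psi_m$ and $O=O_1\otimes I$. Then $G=\tau(1-s)/(1-s\tau)$, and the Schur product theorem gives
$$G_O\preceq(\tau-\tau_\Pi)\frac{1-s}{1-s\tau}=G-\tau_\Pi(1-s+sG)\preceq G-s\tau_\Pi G.$$
Apply Lemma C.1 with $B=s\tau_\Pi$. Expand $G^2$ in powers of $\tau$, using $v^\top\tau^kv=\|\mu_{2k}\|^2$.

(ii) Take $s=K/(K+1)$, $\Phi_m=z_m^{\otimes K}\otimes\Psi_m$ and $O=O_1\otimes O_2$, where $O_2$ is the projection $\bigoplus_i(\Pi^\perp\otimes I)^{\otimes i}$. The vectors $O_2\Psi_m$ have Gram matrix $(1-s)/(1-s\tau_{\Pi^\perp})$, with diagonal entries $1/(1+Kq_m)$. Since $G=t^K(1-s)/(1-s\tau)$,
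$$G_O\preceq t^K\frac{1-s}{1-s\tau_{\Pi^\perp}}=G-BG,\qquad B:=\frac{s\tau_{\Pi^\ast}}{1-s\tau_{\Pi^\perp}}\succeq0.$$
Here $M-\operatorname{tr}B=\sum_m(1+Kq_m)^{-1}$. The coefficient of $\tau^{K+i}$ in $G^2$ is $(i+1)s^i/(K+1)^2$. It is at most $C\sqrt K\alpha_{K+i}$, because
$$(i+1)(K+i)^{3/2}e^{-i/(K+1)}\le CK^{5/2}.$$
Lemmas A.1 and C.1 finish the proof. ∎

### C.2 Lower Bound of Theorem 4.2

Let $b=\langle U,\mu_2\rangle$. Then $\|\mu_2-H\|^2\ge(\|H\|_\ast-b)^2/r$.

As a matrix on $(\mathbb R^d)^{\otimes k}$, the tensor $\mu_{2k}$ has rank at most $M$. Its inner product with the contraction $U\otimes I\otimes\dots\otimes I$ equals $b$. Hence $\|\mu_{2k}\|^2\ge b^2/M$ for every $k$.

Corollary C.2(i), with $O_1=U\otimes I$, $\Pi=\Pi^\perp$ and $s=1/2$, gives the stronger averaged bound
$$\sum_{k\ge2}(k-1)2^{-k}\|\mu_{2k}\|^2\ge\frac{b^2}M\Big(1+\frac{1-\bar q}2\Big).$$
The weights on the left sum to one, and $\alpha_k\ge c_1(k-1)2^{-k}$ for an absolute $c_1\in(0,1/2]$. With $c'=c_\ast+c_1(1-\bar q)/2\le1$, we obtain
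$$\mathcal E\ge\frac{(\|H\|_\ast-b)^2}r+\frac{c'b^2}M\ge\frac{c'\|H\|_\ast^2}{M+c'r}\ge\frac{c_\ast\|H\|_\ast^2}{M+c_\ast r}+\frac{(c'-c_\ast)\|H\|_\ast^2}{4M}.\qquad∎$$

### C.3 Lower Bound of Theorem 4.3

Let $\mathcal B_KP(q)=\mathbb EP(X/K)$, with $X\sim\mathrm{Bin}(K,q)$, be the Bernstein operator. Sup norms are taken on $[0,1]$. The next lemma combines classical estimates (DeVore and Lorentz, 1993).

**Lemma C.3.** If $\phi$ is a polynomial of degree at most $n$ and $K\ge4n^2$, then $\phi=\mathcal B_K\psi$ for a polynomial $\psi$ with $\|\psi\|_\infty\le2\|\phi\|_\infty$.

*Proof.* The operator $\mathcal B_K$ preserves the space of polynomials of degree at most $n$. For $P$ in this space, put $q=(1-\cos\vartheta)/2$ and $T(\vartheta)=P(q)$. Then
$$T''=q(1-q)P''+\tfrac12P'\cos\vartheta.$$
Bernstein's inequality gives $|T''|\le n^2\|P\|_\infty$, and Markov's polynomial inequality gives $|P'|\le2n^2\|P\|_\infty$. Hence $q(1-q)|P''(q)|\le2n^2\|P\|_\infty$.

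For $u$ between $q\in(0,1)$ and $t\in[0,1]$, concavity gives $\frac{|t-u|}{u(1-u)}\le\frac{|t-q|}{q(1-q)}$. Taylor's formula then yields
$$|P(t)-P(q)-P'(q)(t-q)|\le2n^2\|P\|_\infty\frac{(t-q)^2}{q(1-q)}.$$
Averaging over $t=X/K$ gives $\|\mathcal B_KP-P\|_\infty\le\|P\|_\infty/2$. Invert $\mathcal B_K$ by a Neumann series. ∎

**Lemma C.4.** There is an absolute $\Lambda$ such that, if $\ell\ge\Lambda$, every set of size $M$ satisfies
$$\mathcal E\ge c\,\|H\|_\ast^2\min\Big\{\frac{\ell^3}{\sum_m(1+\ell^2q_m)^{-1}},\ \frac1{\sqrt M}\Big\}.$$

*Proof.* Let $j=\lfloor\ell/\Lambda\rfloor\ge1$ and $K=16j^2$. Define
$$\chi(\sin^2\vartheta)=\Big(\frac{\sin j\vartheta}{j\sin\vartheta}\Big)^4,\qquad F(z)=(z^\top Uz)\,\chi(q(z)).$$
The function $\chi(q)=\sum_i\chi_iq^i$ is a polynomial of degree $2j-2$ with $\chi_0=1$. On $[0,1]$ it satisfies $0\le\chi(q)\le\min\{1,(j^2q)^{-2}\}$. Its roots are positive, so its coefficients alternate in sign and
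$$\sum_i|\chi_i|=\chi(-1)=\big(\sinh(j\operatorname{arcsinh}1)/j\big)^4\le81^j.$$

**Step 1: a small loss determines $\sum_mv_mF(z_m)$.** We have
$$\sum_mv_mF(z_m)-\|H\|_\ast=\langle U,\mu_2-H\rangle+\sum_{i=2}^{2j-1}\chi_{i-1}\langle T_i,\mu_{2i}\rangle.$$
By Lemmas A.1 and A.2, the square of this quantity is at most
$$81^{2j}\cdot4(2j)^{3/2}D_{2j}\,\mathcal E\le e^{Ch(j)}\mathcal E.$$
By (4), a large absolute $\Lambda$ ensures $e^{Ch(j)}\le\sqrt M$. So either $\mathcal E\ge\|H\|_\ast^2/(4\sqrt M)$, and we are done, or
$$\sum_mv_mF(z_m)\ge\|H\|_\ast/2.\tag{5}$$

**Step 2: representing $F$ by a bounded operator.** The polynomial $\phi(q)=Kq(1+Kq)\chi(q)$ has degree $2j$ and satisfies $\|\phi\|_\infty\le272$. Lemma C.3 gives $\phi=\mathcal B_K\psi$, with $\|\psi\|_\infty\le544$ and $\psi(0)=\phi(0)=0$.

Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $U$, with eigenvalues $u_i\in\{0,\pm1\}$. Let $O_1$ multiply $e_{i_1}\otimes\dots\otimes e_{i_K}$ by
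$$\psi(X/K)\,\frac{u_{i_1}+\dots+u_{i_K}}X,\qquad X=|u_{i_1}|+\dots+|u_{i_K}|,$$
and by zero if $X=0$. Then $\|O_1\|_{\rm op}\le544$.

For a unit vector $z$, the number $\langle z^{\otimes K},O_1z^{\otimes K}\rangle$ is the mean of this multiplier when the indices are i.i.d. with probabilities $\langle z,e_i\rangle^2$. Under this law $X\sim\mathrm{Bin}(K,q)$, where $q=q(z)$. Given any positive value of $X$, the fraction has mean $z^\top Uz/q$. Therefore
$$\langle z^{\otimes K},O_1z^{\otimes K}\rangle=\frac{z^\top Uz}q\,\phi(q)=K(1+Kq)F(z).$$
The outer expressions both vanish if $q=0$.

**Step 3: conclusion.** Apply Corollary C.2(ii) to $O_1/544$ and use (5):
$$K^2\|H\|_\ast^2\le C\sqrt K\,\mathcal E\sum_m(1+Kq_m)^{-1}.$$
Since $K\asymp\ell^2$, the lemma follows. ∎

If $\ell\ge\Lambda$, the lower bound of Theorem 4.3 follows from Lemma C.4, since the sum is at most $M$ and $\ell^3\le C\sqrt M$. If $\ell<\Lambda$, it follows from Theorem 4.2. ∎

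## D Proof of Main Theorems: Constructions

### D.1 Upper Bound of Theorem 4.2

**Lemma D.1.** Let $A\succeq0$ have rank $n\ge1$, and let $M_0\ge2n$. There are $M_0$ unit vectors in the range of $A$, with a common weight $v\in[0,\operatorname{tr}A/M_0]$, such that
$$\mu_1=0,\qquad\|\mu_2-A\|_\ast\le\|A\|_{\rm op},\qquad\sum_{m\ne m'}v^2\langle z_m,z_{m'}\rangle^4\le C\|A\|_{\rm op}^2.$$

*Proof.* If $n=1$, take $v=0$. Otherwise let $\lambda_1\ge\dots\ge\lambda_n$ be the nonzero eigenvalues, with eigenvectors $e_i$, and put $n'=\lfloor n/2\rfloor$. Obtain $A'$ by replacing $\lambda_{2i-1}$ with $\lambda_{2i}$ for $i\le n'$, and dropping $\lambda_n$ if $n$ is odd. Telescoping gives $\|A-A'\|_\ast\le\lambda_1$.

Put $v=\operatorname{tr}A'/M_0$ and $\nu_i=2\lambda_{2i}/\operatorname{tr}A'$. The $\nu_i$ are nonincreasing and sum to one. Draw $k_1,\dots,k_{n'}$ without replacement from $\{1,\dots,Q\}$, where $Q=\lceil M_0/2\rceil-1\ge n'$, and set
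$$z_m=\sum_{i\le n'}\sqrt{\nu_i}\Big(\cos\frac{2\pi k_im}{M_0}\,e_{2i-1}+\sin\frac{2\pi k_im}{M_0}\,e_{2i}\Big).$$
Fourier orthogonality gives $\mu_1=0$ and $\mu_2=A'$.

For $m\ne m'$, we have $\langle z_m,z_{m'}\rangle=\sum_i\nu_iX_i$ with $X_i=\cos(2\pi k_i(m-m')/M_0)$. The sum of this cosine over all $Q$ frequencies has absolute value at most one. The mean of the inner product is thus at most $1/Q\le\|\nu\|$ in absolute value.

Reveal the $k_i$ in order. The $i$-th increment of the Doob martingale is
$$\Big(\nu_i-\frac1{Q-i}\sum_{l>i}\nu_l\Big)\big(X_i-\mathbb E[X_i\mid k_1,\dots,k_{i-1}]\big),$$
and it is zero if $i=Q$. Its absolute value is at most $2\nu_i$. Azuma's inequality gives $\mathbb E\langle z_m,z_{m'}\rangle^4\le C\|\nu\|^4\le C\nu_1^2$. The expected off-diagonal sum is therefore at most $C(\nu_1\operatorname{tr}A')^2\le C\lambda_1^2$, and some choice of frequencies attains this bound. ∎

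Now put $v_0=\|H\|_\ast/(M+c_\ast r)\le\lambda_{\min}/3$. Let $A_\pm$ be the positive and negative parts of $H-c_\ast v_0U$. Their traces sum to $Mv_0$, and their nonzero eigenvalues are at least $2v_0$. Hence $M_\pm=\lfloor\operatorname{tr}A_\pm/v_0\rfloor$ is at least $2\operatorname{rank}A_\pm$.

Apply Lemma D.1 to each nonzero part with $M_\pm$ points, negating the weights for $A_-$. Give any remaining point weight zero. The two groups lie in orthogonal subspaces of $S^\ast$, and $\mu_1=0$. Moreover,
$$\|\mu_2-H\|^2\le c_\ast^2v_0^2r+C\lambda_{\max}^2,\qquad\sum_mv_m^2\le\sum_{M_\pm>0}\frac{(M_\pm+1)^2v_0^2}{M_\pm}\le(M+6)v_0^2.$$
For $k\ge2$, the off-diagonal bound gives $\|\mu_{2k}\|^2\le\sum_mv_m^2+C\lambda_{\max}^2$. Lemma A.1 now yields $\mathcal E\le c_\ast(M+c_\ast r)v_0^2+C\lambda_{\max}^2$, as claimed. ∎

### D.2 Upper Bound of Theorem 4.3

**Lemma D.2.** Let $(V,x)$ be a random pair, with $V$ bounded and $x$ in the unit ball of $S^\ast$. Put $\delta=\|\mathbb E[V\Gamma(x)]-\mathbf H\|$.

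- **(i)** Some set of size $M$ has $\mathcal E\le\delta^2+\pi\,\mathbb EV^2/M$. Its weights are nonnegative if $V\ge0$.
- **(ii)** Some set of size $M$ has $\mathcal E\le\delta^2+C\,\mathbb E[V^2\|x\|]/M$.

*Proof.* Choose orthonormal vectors $u_1,\dots,u_M$ orthogonal to $S^\ast$. Draw independent copies $(V_m,x_m)$, and put $z_m=x_m+\sqrt{1-\|x_m\|^2}\,u_m$.

Write $\Gamma(z_m)=\Gamma(x_m)+R_m$. Each term of $R_m$ is a tensor product of copies of $x_m$ and $u_m$ that contains $u_m$ at least once. The $R_m$ are therefore orthogonal to each other and to all tensors supported on $S^\ast$. The same holds for the vectors $R_m-\Gamma(u_m)$.

(i) Give $z_m$ the weight $V_m/M$. Orthogonality and independence yield $\mathbb E\mathcal E\le\delta^2+\mathbb E[V_1^2\|\Gamma(z_1)\|^2]/M$, and $\|\Gamma(z_1)\|^2=\pi$.

(ii) Let $M'=\lfloor M/2\rfloor$. For $m\le M'$, use $z_m$ with weight $V_m/M'$ and $u_m$ with weight $-V_m/M'$. The same computation gives
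$$\mathbb E\mathcal E\le\delta^2+\mathbb E\big[V_1^2\|\Gamma(z_1)-\Gamma(u_1)\|^2\big]/M'.$$
With $\vartheta=\arcsin\|x_1\|$, the squared distance equals $2\pi-2(\pi-\vartheta)\cos\vartheta\le C\|x_1\|$. ∎

By scaling, assume $\lambda_{\max}=1$. Let $n=\ell+1$, and for $1\le l\le n$ put
$$\rho_l=\frac l{2n},\qquad\gamma_l=\prod_{1\le i\le n,\ i\ne l}\frac{i^2}{i^2-l^2}.$$
These are the Lagrange weights for extrapolation from the nodes $\rho_l^2$ to zero. Thus $\sum_l\gamma_l\rho_l^{2i-2}$ equals $1$ for $i=1$ and $0$ for $2\le i\le n$. Also,
$$|\gamma_l|=\frac{2(n!)^2}{(n-l)!\,(n+l)!}\le2.$$

Let $H_\pm$ be the positive and negative parts of $H$. Independently draw $\xi$, a uniform sign $\varsigma$, and an index $l$ with probability $\nu_l\propto l^{-3/2}$, so that $\nu_l\ge l^{-3/2}/3$. Set
$$x=\rho_lH_\varsigma^{1/2}\xi,\qquad V=\frac{2r\varsigma\gamma_l}{\rho_l^2\nu_l}.$$
Then $\mathbb E[Vx]=0$, and
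$$\mathbb E[Vx^{\otimes2i}]=r\Big(\sum_l\gamma_l\rho_l^{2i-2}\Big)\,\mathbb E\big[(H_+^{1/2}\xi)^{\otimes2i}-(H_-^{1/2}\xi)^{\otimes2i}\big].$$
This equals $H$ for $i=1$ and vanishes for $2\le i\le n$. For $i>n$, its norm is at most $4rn\,4^{-n}D_n^{-1/2}$, by Lemma A.2 and because $H_\pm^{1/2}$ are contractions.

Since $n^2\le4^n$ and $4^nD_n\ge(2+r/n)^n>M$, we get $\delta^2\le16r^2/M$. Finally,
$$\mathbb E[V^2\|x\|]\le\sum_l\frac{16r^2}{\rho_l^3\nu_l}\le48r^2(2n)^3\sum_ll^{-3/2}\le Cr^2\ell^3.$$
Lemma D.2(ii) completes the proof. ∎

## E Proof of Main Theorems: Position of the Points

*Proof of Lemma 4.5.* Let $P$ project onto the span of the points. The student gradient is a function of $\hat\omega=P\omega/\|P\omega\|$. The best predictor of $H\omega$ from $\hat\omega$ is $m_nH\hat\omega$, where $m_n$ is the mean norm of a standard Gaussian vector in $\mathbb R^n$. Hence
$$\mathcal E\ge\|H\|^2-\frac{m_n^2}n\|HP\|^2\ge\Big(1-\frac{m_n^2}n\Big)\|H\|^2.$$
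It remains to check the classical bound $\eta_n:=m_n^2(2n+1)/(2n^2)\le1$. From $m_{n+2}=m_n(n+1)/n$ we get
$$\frac{\eta_{n+2}}{\eta_n}=\frac{(n+1)^2(2n+5)}{(n+2)^2(2n+1)}>1.$$
Since $\eta_n\to1$, the bound follows. ∎

*Proof of Theorem 4.4.* By Theorem 4.3, a near-optimal set satisfies
$$\mathcal E\le Cr^2\lambda_{\max}^2\ell^3/M\le C\kappa^2\|H\|_\ast^2\ell^3/M.\tag{6}$$

(a) Near-optimality and the two bounds of Theorem 4.2 give $(1-\bar q)\|H\|_\ast^2/M\le C\lambda_{\max}^2$. Use $\|H\|_\ast\ge r\lambda_{\min}$.

(d) Combine (6) with Lemma 4.5 and $\|H\|^2\ge r\lambda_{\min}^2$.

(c) The claim is trivial when $\ell$ is bounded in terms of $\kappa$, after enlarging $C_\kappa$. For larger $\ell$, inequality (6) and $M\ge2^\ell$ exclude the second term of the minimum in Lemma C.4. Therefore
$$\frac1M\sum_m\frac1{1+\ell^2q_m}\ge2\delta,\qquad\delta:=c/\kappa^2.$$
Each summand is at most one, so at least $\delta M$ of them are at least $\delta$. These points have $q_m\le1/(\delta\ell^2)$.

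(b) Choose $\ell_\kappa$ so that the bound on $q_m$ in (c) is at most $1/2$ for $\ell\ge\ell_\kappa$. For such $\ell$, (b) follows from (c).

Suppose $\ell<\ell_\kappa$. For $M\ge C_\kappa r^2$, inequality (6) gives $\mathcal E\le\lambda_{\min}^2/64$. By Lemmas A.1 and A.2,
$$\sum_mv_m(1-q_m)z_m^\top Uz_m=\langle U,\mu_2\rangle-\langle T_2,\mu_4\rangle\ge\|H\|_\ast-4r\sqrt{\mathcal E}\ge\frac{\|H\|_\ast}2 .$$
In particular $\bar q<1$, and we may assume $\bar q>0$. Apply Corollary C.2(i) with $O_1=\Pi^\perp\otimes U$, $\Pi=\Pi^\ast$ and $s=\bar q$. Since $k^{5/2}s^{k-2}\le C(1-s)^{-5/2}$, the coefficient of $\|\mu_{2k}\|^2$ there is at most $C(1-s)^{-1/2}\alpha_k$. Thus
$$\|H\|_\ast^2\le CM(1-\bar q^2)(1-\bar q)^{-1/2}\mathcal E\le CM\sqrt{1-\bar q}\;\mathcal E.$$
Together with (6), this gives $1-\bar q\ge c\kappa^{-4}\ell_\kappa^{-6}$. ∎

*Proof of Theorem 4.6.* Scale so that $\lambda_{\max}=1$. For the upper bound, take $x=\rho H^{1/2}\xi$ and $V=r/\rho^2$, where $\rho^4=r/\sqrt M\le1$. Then $\mathbb E[Vx]=0$ and $\mathbb E[Vx^{\otimes2}]=H$. For $i\ge2$,
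$$\|\mathbb E[Vx^{\otimes2i}]\|^2\le r^2\rho^4/D_2\le3\rho^4.$$
Lemma D.2(i) gives $\mathcal E_M^+\le3c_\ast\rho^4+\pi r^2/(\rho^4M)\le5r/\sqrt M$.

Now take a set with nonnegative weights and $\mathcal E\le2\mathcal E_M^+$. Such sets exist because $\mathcal E_M^+\ge\mathcal E_M^\ast>0$. Put $Y=\sum_mv_m$ and $b=\sum_mv_mq_m$. For $M\ge C_\kappa r^2$,
$$|b-\operatorname{tr}H|\le\sqrt{r\mathcal E}\le\tfrac12\operatorname{tr}H,$$
so $b\asymp_\kappa r$. Nonnegativity and Cauchy–Schwarz give
$$\|\mu_{2k}\|^2\ge\sum_mv_m^2\ge\frac{Y^2}M,\qquad r\|\mu_4\|\ge\langle T_2,\mu_4\rangle=\sum_mv_mq_m^2\ge\frac{b^2}Y.$$
With $\tilde q=b/Y$, Lemma A.1 yields
$$\frac{10r}{\sqrt M}\ge\mathcal E\ge c_\kappa\max\Big\{\frac{r^2}{M\tilde q^2},\ \tilde q^2\Big\}\ge c_\kappa\frac r{\sqrt M}.$$
Since $\|H\|^2\asymp_\kappa r$, both claims follow. ∎

*Proof of Proposition 4.7.* Work in $S^\ast\cong\mathbb R^r$. If $r=1$, use the two unit vectors with a common weight that has the sign of $H$.

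For $r\ge2$, put $Q(\omega)=\omega^\top H\omega$ and
$$\varphi_\varepsilon(\omega)=Q(\omega)\big(Q(\omega)^2+\varepsilon\|\omega\|^4\big)^{-1/4}.$$
This function is even, positively homogeneous of degree one, and smooth away from zero. Every smooth even function on the sphere has the form $\omega\mapsto\mathbb E_\xi[|\langle\omega,\xi\rangle|\varrho(\xi)]$ for a continuous even function $\varrho$ (Schneider, 2014, Section 3.5). Applying this to $\varphi_\varepsilon$ and differentiating gives
$$\nabla\varphi_\varepsilon(\omega)=2\,\mathbb E_\xi[\varrho(\xi)\,\xi\,\sigma'(\langle\omega,\xi\rangle)].$$
Sampling $\xi$ produces finite sets in $S^\ast$ whose student gradients converge to $\nabla\varphi_\varepsilon$ in $L^2$. As $\varepsilon\to0$, we have $\nabla\varphi_\varepsilon(\omega)\to H\omega/\sqrt{|Q(\omega)|}$ almost everywhere. Along a diagonal sequence, $g^S(\omega)$ therefore converges in probability to a positive multiple of $H\omega$. Bounded convergence finishes the proof. ∎
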